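\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{proposition}{Proposition}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}

\title{XDO by Counting Actions: A Simpler Proof with a Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extensive-Form Double Oracle (XDO) solves a two-player zero-sum game through a growing sequence of restricted games. McAleer et al.\ showed that it reaches an approximate Nash equilibrium in no more iterations than the game has information states (infostates). Their proof follows a set of covered infostates through the run and ends by considering what happens once every infostate is covered. We prove the theorem with one chain of inequalities on the number of allowed actions, which needs neither the covering nor the closing case. The original proof is already short and we keep its basic observation, so the simplification is modest. It also gives a stronger result at no cost: from nonempty initial populations, the number of iterations is less than the number of \emph{terminal} infostates. This bound is attained exactly.
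\end{abstract}

\section{Introduction}

Double Oracle (DO) \cite{do} alternates between solving a restricted game and enlarging it with best responses to the solution. Its standard iteration bound is the number of pure strategies, which in a sequential game can be exponential in the number of infostates. McAleer, Lanier, Wang, Baldi, and Fox \cite{xdo} introduced XDO to avoid this. Their main theorem (Propositions 1 and 3 of \cite{xdo}) says that XDO stops within $\sum_i|\I_i|$ iterations, where $\I_i$ is the set of infostates of player $i$, and that its output is an approximate Nash equilibrium.

In this work, we prove that theorem by counting the actions that the restricted game allows. If an iteration leaves this count unchanged, the stopping test has already succeeded. The count therefore increases strictly, and its smallest and largest possible values can be bounded directly from the game tree. The proof uses no earlier result.

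Our contributions are the following:
\begin{itemize}
\item We give a proof of the full XDO guarantee with fewer steps than the original. It covers approximate oracles, approximate restricted solutions, any initial population, and any tie-breaking.
\item The same proof improves the bound to the number of terminal infostates minus one, and we show that this cannot be lowered.
\end{itemize}
We do not claim a new reason for XDO to converge. That an iteration must either stop or enlarge the restricted game is the classical DO argument, and \cite{xdo} uses it too. What we simplify is the passage from this observation to the bound. Appendix~\ref{app:compare} compares the two proofs step by step.

\section{Background}
\subsection{Extensive-Form Games}

We use the model of \cite{xdo}, with two players and finitely many histories. At each non-terminal \textbf{history}, both players pick a legal action, the world moves to a possibly random next state, and each player receives an observation. A player with no decision to make has a single legal action.

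An \textbf{infostate} of player $i$ is the list $(a^0,o^1,\dots,a^{k-1},o^k)$ of that player's own actions and observations along a history. The empty list is the \textbf{root}. Histories with the same infostate $s$ have the same set $\A_i(s)$ of legal actions, which is empty exactly when the game is over. The set $\I_i$ of infostates thus splits into the non-terminal ones, $\bar\I_i$, and the \textbf{terminal} ones, $\Z_i$. Playing a legal action $a$ at $s$ leads to an infostate of the form $(s,a,o)$.

A \textbf{policy} $\pi_i$ assigns a distribution over $\A_i(s)$ to each $s\in\bar\I_i$, and a \textbf{pure strategy} assigns a single action. We write $v_i(\pi)$ for the expected payoff of player $i$ under $\pi=(\pi_1,\pi_2)$, and $-i$ for the opponent of $i$. The game is zero-sum: $v_1+v_2=0$. A policy $\beta_i$ is an \textbf{$\epsilon$-best response} ($\epsilon$-BR) to $\pi_{-i}$ if $v_i(\sigma_i,\pi_{-i})\le v_i(\beta_i,\pi_{-i})+\epsilon$ for all policies $\sigma_i$. An \textbf{$\epsilon$-Nash equilibrium} ($\epsilon$-NE) is a pair of policies that are $\epsilon$-BRs to each other.

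\section{Related Work}

DO is due to McMahan, Gordon, and Blum \cite{do}, and Policy Space Response Oracles \cite{psro} extends it to reinforcement learning oracles. Its termination is usually proved by counting the strategies in the restricted game. See \cite[Section 2.1]{zs}, or \cite[Proposition 2]{capdo} for a version that subtracts the initial strategies. Our proof is this count, taken at every infostate and summed. Treating each infostate as a separate decision maker goes back to the agent normal form \cite{selten}. Before XDO, Bo\v{s}ansk\'y et al.\ \cite{sdo} obtained a DO algorithm with polynomially many iterations by adding sequences of actions to the restricted game.

The closest work is the proof of Proposition 3 in \cite{xdo}. It is the simplest earlier proof that we know, and the only one against which we make a detailed comparison. Tang et al.\ state related bounds on the number of restricted games in regret-minimizing variants of XDO, in terms of the size of the full game \cite[Lemma 3.1]{rmdo} and of the last restricted game \cite[Lemma 3]{adado}. Proposition~\ref{prop:local} follows the idea of the latter. Zhang and Sandholm \cite{zs} prove exponential lower bounds for normal-form DO, and our tight example is a variant of their bigger-number game.

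\section{Extensive-Form Double Oracle (XDO)}

Algorithm~\ref{alg:xdo} is the algorithm of \cite{xdo}, with oracle accuracy $\epsilon_1\ge0$ and solver accuracy $\epsilon_2\ge0$. In iteration $t$, player $i$ has a population $\Pi_i^t$ of pure strategies. The \textbf{allowed} actions at $s\in\bar\I_i$ are
\begin{equation}\label{eq:allowed}
\A_i^t(s)=\{\sigma_i(s):\sigma_i\in\Pi_i^t\}.
\end{equation}
These sets can only grow with $t$. The \textbf{restricted game} $G^t$ consists of the histories in which only allowed actions are played.

\begin{algorithm}[ht]
\caption{XDO \cite{xdo}}\label{alg:xdo}
\begin{algorithmic}[1]
\State Input: nonempty populations $\Pi_1^1,\Pi_2^1$
\For{$t=1,2,\dots$}
\State Take an $\epsilon_2$-NE $\pi^t$ of $G^t$, extended arbitrarily to infostates outside $G^t$
\State For each $i$, take a pure $\epsilon_1$-BR $\beta_i^t$ to $\pi_{-i}^t$ in the full game
\If{$v_i(\beta_i^t,\pi_{-i}^t)\le v_i(\pi^t)+\epsilon_2$ for $i=1,2$}
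\State \Return $\pi^t$
\EndIf
\State For each $i$, set $\Pi_i^{t+1}=\Pi_i^t\cup\{\beta_i^t\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Play with allowed actions never leaves $G^t$, so the arbitrary extension does not affect its payoffs. The requirement that $\pi^t$ be an $\epsilon_2$-NE of $G^t$ therefore reads
\begin{equation}\label{eq:ne}
v_i(\sigma_i,\pi_{-i}^t)\le v_i(\pi^t)+\epsilon_2
\end{equation}
for each $i$ and every policy $\sigma_i$ that uses only allowed actions at the infostates of $G^t$.

\subsection{Theoretical Considerations}

The first proposition is the main theorem of \cite{xdo}, with a smaller iteration bound. Proofs are given in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:main}
XDO stops within $\sum_i|\Z_i|-1$ iterations, hence in fewer than $\sum_i|\I_i|$, and returns an $(\epsilon_1+\epsilon_2)$-NE of the full game.
\end{proposition}

The count includes the iteration that returns. One may also start from empty populations and spend an iteration filling them with responses to a default policy, as in the examples of \cite{xdo}. The total is then at most $\sum_i|\Z_i|\le\sum_i|\I_i|$. The two remaining propositions are complements and are not used to prove Proposition~\ref{prop:main}.

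\paragraph{Tightness of the guarantee.} The bound is met with equality even when the algorithm has no ties to break.

\begin{proposition}\label{prop:tight}
For every $n\ge1$, there are a game with $|\Z_1|=|\Z_2|=n$ and initial populations from which every run of XDO with $\epsilon_1=\epsilon_2=0$ takes exactly $2n-1$ iterations.
\end{proposition}

Each player in this game has just one non-terminal infostate. So the non-terminal infostates can be dropped from the bound of \cite{xdo}, but the terminal ones cannot.

\paragraph{Size of the restricted game.} The count can be confined to the part of the game that XDO actually builds.

\begin{proposition}\label{prop:local}
If XDO reaches iteration $T$, then the two players together have at least $T+1$ terminal infostates in $G^T$.
\end{proposition}

\section{Conclusion}

The counting argument for normal-form DO applies to XDO once strategies are replaced by actions at infostates. Used directly, it proves the XDO guarantee in a few lines and gives the exact worst-case bound $|\Z_1|+|\Z_2|-1$. Like the original theorem, this bounds the number of iterations and says nothing about the cost of solving each restricted game.

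\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $N_t=\sum_i\sum_{s\in\bar\I_i}|\A_i^t(s)|$. If $N_{t+1}=N_t$, then both responses $\beta_i^t$ used only allowed actions, so by \eqref{eq:ne} XDO would have stopped in iteration $t$. Hence, whenever XDO reaches iteration $T$,
\begin{equation}\label{eq:chain}
\sum_i|\bar\I_i|\;\le\;N_1<N_2<\dots<N_T\;\le\;\sum_i\bigl(|\I_i|-1\bigr).
\end{equation}
The left end holds because every non-terminal infostate has an allowed action, and the right end because distinct pairs $(s,a)$ lead to distinct non-root infostates $(s,a,o)$. Subtracting the ends gives $T-1\le\sum_i|\Z_i|-2$, which is the iteration bound.

If XDO returns in iteration $t$, the accuracy of the oracle and the stopping test give, for each $i$ and every policy $\sigma_i$,
\[
v_i(\sigma_i,\pi_{-i}^t)\le v_i(\beta_i^t,\pi_{-i}^t)+\epsilon_1\le v_i(\pi^t)+\epsilon_1+\epsilon_2.\qedhere
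\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Player 1 names an odd number $x$ and player 2 simultaneously names an even number $y$, both in $\{1,\dots,2n\}$. The player with the smaller number pays $1/(x+y)$ to the other. Observations are constant, so $|\Z_i|=n$. Against a number $m<2n$, the unique best response is $m+1$. Against $m\ge2$, the unique best choice among the numbers below $m$ is $m-1$.

Start from the populations $\{1\}$ and $\{2\}$. Suppose that iteration $t\le2n-1$ allows exactly the numbers $1,\dots,t+1$, as it does for $t=1$. In $G^t$, each of $t$ and $t+1$ is the unique best response to the other, so they form a NE. There is no other NE: in a zero-sum game, any equilibrium strategy secures the value, and so is a best response to the opponent's strategy in this pair.

The oracle answers $t$ with $t+1$, which is already allowed. If $t<2n-1$, it answers $t+1$ with $t+2$, turning a loss into a win. The test then fails, and iteration $t+1$ allows exactly $1,\dots,t+2$. If $t=2n-1$, then $G^t$ is the full game and XDO stops.
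\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $D_t$ be the sum of $|\A_i^t(s)|-1$ over both players and their non-terminal infostates $s$ in $G^t$. The terms are nonnegative, and both the terms and the range of summation can only grow with $t$. If $D_{t+1}=D_t$, no infostate of $G^t$ gained an action, so \eqref{eq:ne} applies to both $\beta_i^t$ and XDO would have stopped in iteration $t$. Thus $D_T\ge T-1$.

Suppose that the players together have $p$ non-terminal and $z$ terminal infostates in $G^T$. The $D_T+p$ allowed pairs $(s,a)$ of $G^T$ lead to distinct non-root infostates of $G^T$, of which there are $p+z-2$. Therefore $z\ge D_T+2\ge T+1$.
\end{proof}

\section{Comparison to the Original Proof}\label{app:compare}

The accuracy statement is proved here by the same two inequalities as in Proposition 1 of \cite{xdo}. The difference lies in the iteration bound, whose proof in \cite{xdo} has five steps:
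\begin{enumerate}
\item Call an infostate covered if some population strategy plays its last action at its parent.
\item Show that an iteration that fails the test produces a new action.
\item Show that this action covers an infostate that was uncovered until then.
\item Bound the number of iterations until all infostates are covered.
\item Conclude that the following iteration stops. This uses, implicitly, that full coverage makes the restricted game equal to the full game.
\end{enumerate}
Our proof keeps step 2, which supplies the strict inequalities in \eqref{eq:chain}. Steps 1 and 5 are gone. Steps 3 and 4, which follow the covered set through the run, are replaced by the right end of \eqref{eq:chain}, a fact about the game tree alone. For the bound stated in \cite{xdo}, even the left end is unnecessary, since $N_1\ge0$ suffices.

Read literally, steps 4 and 5 allow $\sum_i|\I_i|+1$ iterations when the final one is counted. This is easily repaired by observing that the roots never need covering. The chain \eqref{eq:chain} counts the final iteration from the outset, and Proposition~\ref{prop:tight} shows that it loses nothing in the worst case.

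\end{document}
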